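# A short proof of the oracle property for latent variable selection with mixed outcomes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Zhou, Lin, Song & Li (2014) proposed a penalized likelihood estimator for a latent variable model with continuous and ordinal outcomes. Their main theorem is its oracle property. We give a short, self-contained proof, in which a change of variable removes the thresholds and one contraction yields existence, the root-$n$ rate and the normal limit together. We assume fixed dimension, bounded covariates and a nonsingular Jacobian in the true submodel. The penalty must permit root-$n$ consistency, and the original conditions on it are read locally uniformly. The SCAD penalty with the usual tuning meets these requirements, and examples show that the pointwise reading is insufficient. The proof also covers zero variance components, which the original matrix condition excludes.

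*Key words:* latent variable model, oracle property, ordinal outcome, SCAD penalty, variance component

## 1 Introduction

A penalized estimator has the oracle property if it finds the zero parameters with probability tending to one and estimates the others as precisely as if the zeros were known. Zhou *et al.* (2014), hereafter ZLSL, state this property for a latent variable model in their Theorem 2. Their Theorem 1 supplies the estimator, and their Theorems 3 and 4 give the limits of the unpenalized parameters. The complication is that the thresholds of the ordinal outcomes solve separate estimating equations, which involve the unknown parameters.

The usual route is that of Fan & Li (2001), who establish a rate, sparsity and normality in three successive arguments. ZLSL order their results in this way. They begin by locating the thresholds with a uniform law of large numbers, and they express the limits through conditional projections and three block eliminations. Another route solves the true submodel first and then verifies local optimality (Kim *et al.*, 2008; Fan & Lv, 2011; Kwon & Kim, 2012). Those papers optimize a single criterion without auxiliary equations. The closest general theory is that of Gauss & Nagler (2024), who treat penalized estimating equations of growing dimension using concentration and chaining inequalities.

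We take the second route and shorten it in three places. First, each estimated threshold is a function of the parameters and of one sample proportion, and this function has bounded derivatives. It therefore needs no separate consistency argument and no projection. Second, one contraction constructs the estimator and gives its expansion, so no preliminary rate theorem is needed. Third, all the limit laws are linear images of that expansion. The only limit theorems used are the ordinary law of large numbers and the central limit theorem. We use no result of ZLSL, and we verify the regularity of the likelihood directly.

The ingredients have precedents. Obtaining thresholds from marginal proportions goes back at least to Olsson (1979), and the plug-in expansion is of the type in Gong & Samaniego (1981). Foutz (1977) solved likelihood equations by local inversion. Our check of local optimality is the one in Theorem 1 of Fan & Lv (2011). The last step of our main proof, and the proof of our Theorem 1, adapt arguments of Fan & Li (2001).

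Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 discusses the points at which the original statements need repair. Notation, conditions and proofs are in the Appendix.

## 2 General latent variable model

The observations $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are independent and identically distributed, and all dimensions are fixed. The latent variables $\xi_i=\gamma Z_i+e_i$ generate an underlying $p$-vector $U_i=\beta X_i+\alpha\xi_i+\varepsilon_i$. Given the covariates,

$$U_i\sim N(\beta X_i+\alpha\gamma Z_i,\ \alpha\Sigma_e\alpha'+\Sigma_\varepsilon),\qquad \Sigma_e=\mathrm{diag}(\sigma_{ej}^2),\quad \Sigma_\varepsilon=\mathrm{diag}(\sigma_{\varepsilon j}^2).$$

For $j\le p_1$ we observe $Y_{ij}=U_{ij}$. For $j>p_1$ we observe $Y_{ij}=k$ when $c_{j,k-1}<U_{ij}\le c_{jk}$, where $-\infty=c_{j0}<\dots<c_{jd_j}=\infty$ and $d_j\ge2$. The matrix $\alpha$ is lower triangular with unit diagonal. All $\sigma_{\varepsilon j}$ are positive, and they equal 1 for $j>p_1$.

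Let $\Theta_1$ contain the free entries of $(\alpha,\beta,\sigma_\varepsilon)$, and let $c$ contain the finite thresholds. Put $\theta=(\Theta_1,\sigma_e,\gamma)$ and $\eta=(\theta,c)$, regarded as column vectors, with true values $\theta_0$ and $\eta_0=(\theta_0,c_0)$. Let $\mathcal N$ index the entries of $(\sigma_e,\gamma)$ whose true value is zero, and let $\mathcal A$ index the rest of $\theta$.

The model depends on $\sigma_{ej}$ only through its square. We may thus allow either sign and penalize $|\sigma_{ej}|$. Local maximizers are unchanged apart from these signs.

## 3 Selection and estimation

### 3.1. Penalized likelihood function

Let $L_i(\eta)$ be the conditional likelihood of $Y_i$. It is the normal density of $U_i$ integrated over the box specified by the ordinal outcomes. The criterion, divided by $n$, is $\ell_n(\eta)-J_n(\theta)$, where

$$\ell_n(\eta)=\frac1n\sum_{i=1}^n\log L_i(\eta),\qquad J_n(\theta)=\sum_l p_{ln}(|\theta_l|).$$

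Here $p_{ln}$ equals $p_{\rho_{1n}}$ on $\sigma_e$, $p_{\rho_{2n}}$ on $\gamma$, and zero on $\Theta_1$. Penalties are continuous and nonnegative, and they vanish at zero. We write $b$ for the gradient of $J_n$ in $\theta_{\mathcal A}$ at $\theta_0$, and set

$$a_n=\max_l|b_l|,\qquad r_n=n^{-1/2}+a_n .$$

### 3.2. Estimation of the threshold parameters

Let $W_{ij}(\theta)$ and $\nu_j(\theta)$ be the conditional mean and standard deviation of $U_{ij}$. Summing equations (3.14) of ZLSL over the first $k$ categories gives the equivalent system

$$\frac1n\sum_{i=1}^n\Phi\left\{\frac{c_{jk}-W_{ij}(\theta)}{\nu_j(\theta)}\right\}=\hat\pi_{jk},\qquad \hat\pi_{jk}=\frac1n\sum_{i=1}^n1(Y_{ij}\le k). \tag{3.1}$$

Its solution $\hat c(\theta)$ can enter the likelihood in two ways:

$$f_\vartheta(\theta)=\ell_n\{\theta,\hat c(\vartheta)\}\quad\text{(iterated)},\qquad f_\vartheta(\theta)=\ell_n\{\theta,\hat c(\theta)\}\quad\text{(profile)}.$$

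In either version, an *estimator* is a point $\hat\theta$ that locally maximizes $f_{\hat\theta}-J_n$, together with $\hat c=\hat c(\hat\theta)$. This is the distinction between backfitting and profiling (Van Keilegom & Carroll, 2007). The algorithm and variance formulas of ZLSL belong to the iterated version, whereas their description of $B$ as a mean Hessian refers to the profile version. Our proof of the oracle property handles both at once.

## 4 Large sample properties

Appendix A.1 defines the limiting Jacobian $B$, the threshold derivative $D$, and the centred variables $\Upsilon_i$ and $h_i$. A bar denotes a sample mean. Conditions C1–C5 are stated in Appendix A.2. Briefly, C1 is nonsingularity of $B_{\mathcal{AA}}$ and C2 is boundedness of the covariates. Condition C3 makes the penalty asymptotically flat near the nonzero parameters. Condition C4 requires $a_n=O(n^{-1/2})$ and a slope at zero much larger than $n^{-1/2}$, and C5 requires that slope on a root-$n$ neighbourhood of zero.

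**Theorem 1.** *Assume C2 and C3 and, as in ZLSL, that the matrix $B$ of the iterated version is negative definite. With probability tending to one there is a profile estimator, and it satisfies*

$$\|\hat\theta-\theta_0\|+\|\hat c-c_0\|=O_p(n^{-1/2}+a_n).$$

*A local maximizer with the same rate exists if the thresholds are held fixed at any $\tilde c=c_0+O_p(r_n)$.*

The main result is the following. Its proof does not use Theorem 1.

**Theorem 2.** *Assume C1–C4, for either version. With probability tending to one there is an estimator $\hat\theta$ that is a strict local maximizer and has the following properties.*

*(a) Sparsity: $\hat\theta_{\mathcal N}=0$.*

*(b) Root-$n$ consistency and asymptotic linearity: $(\hat\theta,\hat c)=\eta_0+O_p(n^{-1/2})$, and*

$$-B_{\mathcal{AA}}(\hat\theta-\theta_0)_{\mathcal A}+b=\bar\Upsilon_{\mathcal A}+o_p(n^{-1/2}), \tag{4.1}$$

$$\hat c-c_0=\bar h+D(\hat\theta-\theta_0)+o_p(n^{-1/2}). \tag{4.2}$$

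*(c) Uniqueness: if C5 also holds, every root-$n$ consistent estimator of the same version equals $\hat\theta$ with probability tending to one.*

For SCAD with $\rho_{kn}\to0$ and $\sqrt n\rho_{kn}\to\infty$, $k=1,2$, conditions C3–C5 hold, and the penalty is eventually constant near each nonzero parameter. Then $b=0$, and $\hat\theta$ solves exactly the unpenalized equations of the true submodel.

To recover the limit laws in their original form, split $\theta_{\mathcal A}$ into three blocks: $\theta_{[1]}=\Theta_1$, the nonzero standard deviations $\theta_{[2]}$, and the nonzero entries $\theta_{[3]}$ of $\gamma$.

**Theorem 3.** *Assume C2–C4 and that $B_{\mathcal{AA}}$ is negative definite. The estimator of Theorem 2 satisfies*

$$\sqrt n\,\Gamma_k\{\hat\theta_{[k]}-\theta_{[k]0}+\Gamma_k^{-1}R_kb\}\to N(0,A_k),\qquad k=1,2,3,$$

$$\sqrt n\,\{\hat c-c_0+D_{\mathcal A}M^{-1}b\}\to N(0,A_4)$$

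*in distribution, with the matrices defined in Appendix A.1. Under C5, so does every root-$n$ consistent estimator of the same version.*

For the iterated version, the cases $k=2,3$ are Theorem 2(b) of ZLSL, the case $k=1$ is their Theorem 3, and the last display is their Theorem 4. Appendix A.1 matches the constants and corrects two misprints.

## 5 Discussion

ZLSL assume that the whole of $B$ is negative definite. If $\sigma_{ej0}=0$, however, the score for $\sigma_{ej}$ vanishes identically and $B$ has a zero row; see Ekvall & Bottai (2022) on this kind of singularity. The original assumption therefore excludes every zero variance component. Condition C1 does not involve these rows.

The original statements need three other repairs, which a small model illustrates. Take two continuous outcomes and one latent variable, with $\alpha_0=(1,1)'$ and $\sigma_{e0}=\gamma_0=1$. Let $X$ and $Z$ be bounded scalars with nonsingular second moment matrix and $E(XZ)\ne0$. Locally this is a smooth reparametrization of a bivariate normal regression. Hence $-B$ equals the positive definite information matrix $\mathcal I$, and the three regularity conditions of ZLSL hold. Use SCAD on $\sigma_e$.

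First, the condition $\ddot p\to0$ cannot be imposed only at the true value. Penalize $\gamma$ by SCAD plus $\frac12(|\gamma|-1-1/n)_+^2$, so that eventually $\dot p(1)=\ddot p(1)=0$. For a root-$n$ consistent estimator put $v=\sqrt n(\hat\gamma-1)$ and $\tau=(\mathcal I^{-1})_{\gamma\gamma}$. Linearizing the score equations gives $v+\tau v_+\to N(0,\tau)$, so the limit of $v$ is not normal. This is why C3 is locally uniform.

Second, a condition on $\dot p(0+)$ alone does not make every root-$n$ consistent local maximizer sparse. Add to $Z$ a bounded, linearly independent covariate with coefficient zero, and penalize $\gamma$ by $p(t)=\rho_{2n}\min(t,1/n)$. With probability tending to one the penalty is constant near the unpenalized estimator, which is then a local maximizer with no zero entry in $\gamma$. This is why part (c) uses C5.

Third, Theorem 1 of ZLSL assigns separate rates to the blocks, and these can fail when $\sqrt n\,a_n\to\infty$. With scalar $Z$ and penalty $n^{-1/4}|\gamma|$, they would make $\hat\Theta_1$ and $\hat\sigma_e$ root-$n$ consistent. The score equation for $\beta$ gives

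$$(\hat\beta_1-\beta_{10})\overline{X^2}+(\hat\gamma-\gamma_0)\overline{XZ}=O_p(n^{-1/2}),$$

so $\hat\gamma$ would be root-$n$ consistent too. The remark in Appendix A.3 then forces $a_n=O(n^{-1/2})$, a contradiction. Our common rate agrees with the printed rates whenever $a_n=O(n^{-1/2})$, and hence throughout the oracle theorem.

Some questions lie outside these results. If a latent variable vanishes entirely, any free loadings on it are unidentified, and both C1 and the original condition fail. For penalties violating C4, Theorem 1 does not assert that the iteration has an exact fixed point. We have not considered the resampling result in Theorem 5 of ZLSL.

## Appendix

### A.1 Notation

Let $\zeta_i=\nabla\log L_i(\eta_0)$ and $\mathcal I=E(\zeta_i\zeta_i')$. Write $F_{ijk}(\eta)$ for the $i$th summand on the left of (3.1). The entries of $h_i$ and the rows of $D$ are

$$h_{i,jk}=\frac{1(Y_{ij}\le k)-F_{ijk}}{E(\partial F_{ijk}/\partial c_{jk})},\qquad D_{jk}=-\frac{E(\partial F_{ijk}/\partial\theta')}{E(\partial F_{ijk}/\partial c_{jk})},$$

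evaluated at $\eta_0$. The columns of $D$ indexed by $\mathcal A$ form $D_{\mathcal A}$. Put

$$T_0=\begin{pmatrix}I\\0\end{pmatrix},\qquad T_1=\begin{pmatrix}I\\D\end{pmatrix},\qquad B=-T'\mathcal IT_1,\qquad \Upsilon_i=T'\left\{\zeta_i-\mathcal I\begin{pmatrix}0\\h_i\end{pmatrix}\right\},$$

where $T=T_0$ in the iterated version and $T=T_1$ in the profile version. For $T=T_0$, the information identity in Lemma 1 shows that $B$ and $\Upsilon_i$ are those of ZLSL. The matrix $B$ need not be symmetric, and we call it negative definite if $u'Bu<0$ for all $u\ne0$.

The remaining notation serves only Theorem 3. Let $\mathcal U=\mathrm{diag}(0,\mathcal U_1,\mathcal U_2)$ be the Hessian of $J_n$ in $\theta_{\mathcal A}$ at $\theta_0$, and let $M=\mathcal U-B_{\mathcal{AA}}$. Partition $M$ into three blocks and write $M_{ks.r}=M_{ks}-M_{kr}M_{rr}^{-1}M_{rs}$. For $(k,r,s)=(1,2,3),(2,1,3),(3,1,2)$, define $R_k=(R_{k1},R_{k2},R_{k3})$ by

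$$R_{kk}=I,\qquad R_{ks}=-M_{ks.r}M_{ss.r}^{-1},\qquad R_{kr}=-(M_{kr}+R_{ks}M_{sr})M_{rr}^{-1}.$$

Multiplication shows that blocks $r$ and $s$ of $R_kM$ vanish and that block $k$ is $\Gamma_k=M_{kk.r}+R_{ks}M_{sk.r}$. Set

$$A_k=\lim_n\mathrm{var}(R_k\Upsilon_{i\mathcal A}),\qquad A_4=\lim_n\mathrm{var}(h_i+D_{\mathcal A}M^{-1}\Upsilon_{i\mathcal A}).$$

In the notation of ZLSL,

$$(\Gamma_1,\Gamma_2,\Gamma_3)=(\Lambda_1,\ \Lambda_2+\mathcal U_1,\ \Lambda_3+\mathcal U_2),\qquad R_kb=C_{k1}\mathbf b_1+C_{k2}\mathbf b_2,\qquad R_{kl}=-m_{kl}.$$

Two of their constants are misprinted. Their $m_{13}$, whose factors are in general not conformable, should equal $-C_{12}$. Their $C_{4jk}$ should have the opposite sign, which makes no difference for SCAD.

### A.2 Conditions

**C1.** $B_{\mathcal{AA}}$ is nonsingular.

**C2.** The covariates $X_i$ and $Z_i$ take values in a bounded set.

**C3.** $a_n\to0$. For each $K>0$ and each penalized $l\in\mathcal A$, the function $p_{ln}$ is eventually twice continuously differentiable within distance $Kr_n$ of $|\theta_{l0}|$, and $\ddot p_{ln}\to0$ uniformly there.

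**C4.** $a_n=O(n^{-1/2})$, and $\sqrt n\,\liminf_{t\downarrow0}\dot p_{ln}(t)\to\infty$ for $l\in\mathcal N$.

**C5.** $\sqrt n\,\inf_{0<t\le K/\sqrt n}\dot p_{ln}(t)\to\infty$ for each $K>0$ and $l\in\mathcal N$.

The slope condition in C4 follows from the assumptions of Theorem 2 of ZLSL. The bound on $a_n$ loses no generality, because no root-$n$ consistent estimator exists without it (see the remark below).

Their matrix condition says that $(T_0u)'\mathcal I(T_1u)>0$ for $u\ne0$. By the Cauchy–Schwarz inequality it implies that

$$T_0'\mathcal IT_0\ \text{ and }\ T_1'\mathcal IT_1\ \text{ are positive definite}. \tag{A.1}$$

Thus it makes $B$ negative definite in both versions, and in particular it implies C1. Their assumption that the limiting covariances are nonsingular is not needed.

### A.3 Proofs

Assume C2 and C3. Choose $\delta_n\to0$ with $\delta_n/r_n\to\infty$ so slowly that C3 holds with $\delta_n$ in place of $Kr_n$. Let $\mathcal V_n$ be the closed ball of radius $\delta_n$ about $\theta_0$. Assertions about the sample are understood to hold with probability tending to one.

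**Lemma 1.** *The score $\zeta_i$ has mean zero and finite variance, and $E\nabla^2\log L_i(\eta_0)=-\mathcal I$. Moreover, $\nabla^2\ell_n=-\mathcal I+o_p(1)$ uniformly on any ball of radius $o_p(1)$ about $\eta_0$.*

*Proof.* Restrict $\eta$ to a small closed ball about $\eta_0$. Fix the ordinal outcomes, let $y$ be the continuous outcomes, and put $\omega=1+\|y\|$. Map the box of integration at $c_0$ onto the box at $c$, using a translation on each half-line and an increasing affine map on each bounded side. Then $L_i=\int e^{g(\eta;y,t)}dt$ over a fixed box. Here $e^g$ is a nondegenerate normal density in $(y,t)$, with mean and covariance smooth in $(\eta,X_i,Z_i)$. By compactness there is a constant $K$ such that

$$\|\nabla_\eta^kg\|\le K(\omega^2+\|t\|^2)\quad(k=1,2,3),\qquad e^g\le Ke^{-(\|y\|^2+\|t\|^2)/K},\qquad L_i\ge e^{-K\omega^2}.$$

The last bound comes from integrating over a fixed cube inside the box. The first two permit differentiation under the integral, both in $L_i$ and in the identity stating that $L_i$ has total mass one.

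For $\|t\|>2K\omega$, the probability density $e^g/L_i$ is at most $Ke^{-\|t\|^2/(2K)}$. Its moment of order $2k$ is therefore $O(\omega^{2k})$, and so $\nabla^kL_i/L_i=O(\omega^{2k})$ for $k\le3$. Hence the first three derivatives of $\log L_i$ are bounded by a multiple of $\omega^6$, which has all moments. Differentiating the mass identity once and twice gives the two expectations. The law of large numbers at $\eta_0$ and the bound on the third derivative give the last claim. ∎

**Lemma 2.** *The function $\hat c(\theta)$ is smooth on $\mathcal V_n$, with first and second derivatives bounded by a constant. Also $\hat c(\theta_0)=c_0+\bar h+o_p(n^{-1/2})$, and $\nabla\hat c=D+o_p(1)$ uniformly on $\mathcal V_n$.*

*Proof.* Fix one threshold and drop the indices $j,k$. The left side $F_n(c,\theta)$ of (3.1) increases from 0 to 1 in $c$, with positive derivative. It has a smooth inverse $H_n(\pi,\theta)$, and

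$$\hat c(\theta)=H_n(\hat\pi,\theta),\qquad c_0=H_n(\pi_n,\theta_0),\quad\text{where }\pi_n=F_n(c_0,\theta_0).$$

Monotonicity of $\Phi$ gives $|H_n(\pi,\theta)-\nu(\theta)\Phi^{-1}(\pi)|\le\max_i|W_i(\theta)|$. So, for bounded $\theta$ and for $\pi$ in a compact subinterval of $(0,1)$, the function $H_n$ is bounded and $\partial F_n/\partial c$ at $H_n$ is bounded away from zero. Implicit differentiation then bounds the first two derivatives of $H_n$ by a nonrandom constant.

Both $\hat\pi$ and $\pi_n$ converge in probability to $\Pr(Y_{ij}\le k)\in(0,1)$. Their difference is a mean of bounded centred variables, so it is $O_p(n^{-1/2})$. At $(\pi_n,\theta_0)$,

$$\partial_\pi H_n=1/\partial_cF_n,\qquad \partial_\theta H_n=-\partial_\theta F_n/\partial_cF_n,$$

and the derivatives of $F_n$ here are sample means at the fixed point $\eta_0$. The law of large numbers and Taylor's formula at $(\pi_n,\theta_0)$ give both expansions. ∎

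Put $\eta_n(\theta)=(\theta,\hat c(\theta))$, and let $S_n(\theta)$ be $\nabla f_\vartheta(\theta)$ evaluated at $\vartheta=\theta$. Thus $S_n=T_0'\nabla\ell_n(\eta_n)$ in the iterated version, and $S_n=(\nabla\eta_n)'\nabla\ell_n(\eta_n)$ in the profile version. The two lemmas and the chain rule give, uniformly for $\theta,\vartheta\in\mathcal V_n$,

$$S_n(\theta_0)=\bar\Upsilon+o_p(n^{-1/2}),\qquad \nabla S_n(\theta)=B+o_p(1),\qquad \nabla^2f_\vartheta(\theta)=-T'\mathcal IT+o_p(1). \tag{A.2}$$

The bounded second derivatives of $\hat c$ do not contribute, because they are multiplied by $\nabla\ell_n(\eta_n)=o_p(1)$. Since $\Upsilon_i$ is centred with finite variance, (A.2) implies

$$S_n(\tilde\theta)=O_p(n^{-1/2})\quad\text{whenever}\quad\tilde\theta=\theta_0+O_p(n^{-1/2}). \tag{A.3}$$

**Proof of Theorem 2.**

*Step 1: Solve the true submodel.* For $\|u\|\le\delta_n$, let $G_n(u)=S_n(\theta)_{\mathcal A}-\nabla_{\mathcal A}J_n(\theta)$, where $\theta_{\mathcal A}=\theta_{0\mathcal A}+u$ and $\theta_{\mathcal N}=0$. By (A.2), C3 and C4,

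$$G_n(0)=\bar\Upsilon_{\mathcal A}-b+o_p(n^{-1/2})=O_p(n^{-1/2}),\qquad \nabla G_n=B_{\mathcal{AA}}+o_p(1)\ \text{ uniformly}.$$

The map $u\mapsto u-B_{\mathcal{AA}}^{-1}G_n(u)$ therefore has Lipschitz constant at most $1/2$ and moves the origin by at most $\delta_n/2$. It is a contraction of the ball into itself, so $G_n$ has exactly one zero $\hat u$ there, and

$$\|\hat u\|\le2\|B_{\mathcal{AA}}^{-1}G_n(0)\|=O_p(n^{-1/2}).$$

The corresponding point $\hat\theta$ is interior to $\mathcal V_n$ and satisfies (a). The identity $0=G_n(0)+\{B_{\mathcal{AA}}+o_p(1)\}\hat u$ gives (4.1), and Lemma 2 gives (4.2).

*Step 2: Show that $\hat\theta$ is a strict local maximizer.* Write $f=f_{\hat\theta}$. For $l\in\mathcal N$, (A.3) and C4 give

$$|\partial_lf(\hat\theta)|=|S_n(\hat\theta)_l|<\liminf_{t\downarrow0}\dot p_{ln}(t).$$

By continuity of $\nabla f$, there is a ball about $\hat\theta$ in which moving any nonzero $\theta_l$, $l\in\mathcal N$, to zero strictly increases $f-J_n$. It remains to consider the subspace $\theta_{\mathcal N}=0$.

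On that subspace, $f-J_n$ has gradient $G_n(\hat u)=0$ and Hessian $-(T'\mathcal IT)_{\mathcal{AA}}+o_p(1)$ at $\hat\theta$. If $v\ne0$ is supported on $\mathcal A$, then $v'B\ne0$ by C1, so $\mathcal ITv\ne0$. As $\mathcal I$ is positive semidefinite, $v'T'\mathcal ITv>0$. The Hessian is thus negative definite.

*Step 3: Show uniqueness.* Let $\tilde\theta$ be a root-$n$ consistent estimator. By (A.3), for large $K$ and $n$, both $\|\tilde\theta-\theta_0\|$ and $\|S_n(\tilde\theta)\|$ are at most $K/\sqrt n$ with probability as close to one as desired. On this event, a nonzero $\tilde\theta_l$ with $l\in\mathcal N$ would satisfy the first-order condition

$$\dot p_{ln}(|\tilde\theta_l|)=|S_n(\tilde\theta)_l|\le K/\sqrt n,$$

which contradicts C5 for large $n$. Hence $\tilde\theta_{\mathcal N}=0$. The remaining first-order conditions make $(\tilde\theta-\theta_0)_{\mathcal A}$ a zero of $G_n$, so $\tilde\theta=\hat\theta$ by Step 1. ∎

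*Remark.* Under C2 and C3 alone, any root-$n$ consistent estimator satisfies $S_n(\tilde\theta)_{\mathcal A}=\nabla_{\mathcal A}J_n(\tilde\theta)=b+o_p(n^{-1/2})$. By (A.3), its existence forces $a_n=O(n^{-1/2})$.

**Proof of Theorem 3.** Since $\mathcal U\to0$, the quadratic form of $M$ is eventually positive definite, as is that of its limit $-B_{\mathcal{AA}}$. Principal submatrices and Schur complements inherit this property, so the inverses in Appendix A.1 exist and converge. Equation (4.1) becomes

$$M\hat u+b=\bar\Upsilon_{\mathcal A}+o_p(n^{-1/2}).$$

Multiplying by $R_k$, and separately substituting in (4.2), we obtain

$$\Gamma_k\hat u_{[k]}+R_kb=R_k\bar\Upsilon_{\mathcal A}+o_p(n^{-1/2}),$$

$$\hat c-c_0+D_{\mathcal A}M^{-1}b=\bar h+D_{\mathcal A}M^{-1}\bar\Upsilon_{\mathcal A}+o_p(n^{-1/2}).$$

The central limit theorem gives the stated limits, and Theorem 2(c) gives the last assertion. ∎

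**Proof of Theorem 1.** Let $f$ be the profile log-likelihood or $\ell_n(\cdot,\tilde c)$. By (A.2) or Lemma 1, $\nabla f(\theta_0)=O_p(r_n)$. The same results and (A.1) give $\nabla^2f\le-2\kappa I$ on $\mathcal V_n$ for some constant $\kappa>0$.

Let $\theta_0+u$ maximize the continuous function $f-J_n$ over $\mathcal V_n$. The penalties on $\mathcal N$ are nonnegative and vanish at $\theta_0$. Comparison with $\theta_0$, using Taylor's formula and C3, therefore gives

$$0\le\{\|\nabla f(\theta_0)\|+\|b\|\}\|u\|-\{\kappa-o(1)\}\|u\|^2 .$$

Hence $\|u\|=O_p(r_n)=o_p(\delta_n)$. The maximizer is interior, so it is a local maximizer. Lemma 2 gives the same rate for $\hat c$. ∎
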